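\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\diff}{{\rm d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\uJ}{\underline{J}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Value of Foresight in Periodic Double-Barrier Control of Spectrally Negative L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We consider a spectrally negative L\'evy process $X$ with finite mean that can be raised at any time but lowered only at Poisson times of rate $r$. We ask how much of the optimal cost, measured in excess of a frictionless benchmark, could be saved by a controller who knows the future. For convex coercive running costs, we bound this clairvoyant cost from below in terms of scale functions. The bound is attained up to an absolute constant if the controller also knows the horizon and chooses the initial state. If shortage is at least as costly as surplus and the process starts at or below its ideal level, the optimal adapted cost for $X$ is at most $32$ times the clairvoyant cost for the amplified process $kX$, with $k=4-2\Phi_q/\Phi_{q+r}$. Here $q$ is the discount rate and $\Phi$ is the right inverse of the Laplace exponent. For every value of $\Phi_q/\Phi_{q+r}$, Brownian examples show that no smaller $k$ works with any constant. Under continuous control, the critical amplification is $2$.

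\section{Introduction}

We consider the problem of keeping a random quantity, such as an inventory level, close to an ideal level by buying and selling. Holding the wrong amount incurs a convex running cost, each unit traded incurs a proportional cost, and the controller minimizes the expected net present value (NPV) of the two. When the quantity follows a spectrally negative L\'evy process $X$ and both trades are always available, reflection at two barriers is optimal \cite{BY}. Yamazaki and Zhang \cite{YZ} allowed sales only at the arrival times of an independent Poisson process, and proved that a periodic-classical barrier strategy is then optimal. For related models with Poisson control opportunities, see \cite{MMNP,NPYY,NY,PYZ}.

Their theorem leaves no room for improvement among adapted strategies. Any further saving in the same market must come from information, such as forecasts of demand or of the arrival of buyers. To find out how large this saving can be, we study a \emph{clairvoyant} controller. This controller sees the whole path of $X$ and all the Poisson times in advance, but trades under the same constraints and at the same prices.

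Comparisons of this kind go back to the prophet inequality for optimal stopping \cite{KS}. In discrete time, if moves in both directions are always possible and are charged equally, an online rule is within a factor $2$ of the clairvoyant optimum for all convex costs \cite{Bansal}; see also \cite{LWAT}. For admission control of a queue in heavy traffic, foresight gains an unbounded logarithmic factor \cite{SSX}. Adapted and anticipating tracking of a Brownian path are compared in \cite{LS}. None of these results covers control opportunities that arrive at random, and we know of no earlier estimate of the clairvoyant value in the model of \cite{YZ}.

It turns out that the ratio of the two optimal costs is unbounded in this model. We therefore measure foresight in the manner of resource augmentation \cite{KP}, by the factor by which $X$ must be amplified to cancel its advantage. All costs are taken in excess of a frictionless benchmark that does not depend on the strategy. We assume that $X$ has finite mean and that the running cost, adjusted for the purchase price, is convex and coercive. Let $q$ be the discount rate, $r$ the Poisson rate, and $\Phi$ the right inverse of the Laplace exponent. We proceed in four steps.
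\begin{enumerate}
\item Every clairvoyant strategy costs at least $(A+B)/27$, where $A$ and $B$ are explicit. The term $A$ depends on $r$ but not on the spread between the two prices, and $B$ depends on the spread but not on $r$. The proof observes the strategy at the times of a second Poisson process, which the controller cannot foresee.
\item A controller who also knows the exponential horizon behind the discounting, and who chooses the initial state, can achieve $2(A+B)$. This value is thus determined up to an absolute constant (Theorem \ref{thm:estimate}).
\item Suppose that shortage is at least as costly as surplus. From a starting point at or below the ideal level, the optimal adapted cost for $X$ is at most $32$ times the clairvoyant cost for $k^*X$, where
\begin{equation}\label{eq:kstar}
k^*\coloneqq\begin{cases}4-2\Phi_q/\Phi_{q+r},& r<\infty,\\ 2,& r=\infty\text{ (continuous control)}.\end{cases}
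\end{equation}
From any other starting point the same holds with $37$ in place of $32$, and with $k^*\vee3$ in place of $k^*$ if $r<\infty$ (Theorem \ref{thm:main}).
\item For each value of $\Phi_q/\Phi_{q+r}$ in $(0,1)$, and also for $r=\infty$, Brownian examples show that no amplification below $k^*$ works with any constant (Theorem \ref{thm:sharp}).
\end{enumerate}

As $r\to\infty$, the critical amplification tends to $4$, twice its value in the limiting model. The reason is that the two frictions compound for an adapted controller: the spread keeps the selling barrier high, and the wait for a buyer then adds an overshoot on top of it. A clairvoyant controller can sell to the last buyer before a rise, and suffers only the larger of the two effects.

Section \ref{sec:form} formulates the problem. Section \ref{sec:clair} estimates the clairvoyant value, Section \ref{sec:comp} compares it with the adapted value, and Section \ref{sec:ex} gives the examples. The appendix shows that the condition on shortage costs cannot be dropped, and contains three deferred proofs.

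We write $y^\pm=\max(\pm y,0)$, and $\ee$ denotes a unit exponential random variable. Derivatives of convex functions are right derivatives. The absolute constants have not been optimized.

\section{Problem formulation}\label{sec:form}

Let $X$ be a spectrally negative L\'evy process whose paths are not monotone. Its law when $X(0)=x$ is $\PP_x$, and $\PP=\PP_0$. The Laplace exponent $\psi(\theta)\coloneqq\log\E[e^{\theta X(1)}]$ is assumed to satisfy $\psi'(0+)>-\infty$. Let $T_1<T_2<\cdots$ be the arrival times of an independent Poisson process $N^r$ with rate $r$. We call them \emph{opportunities}, and set $T_0=0$. Fix $q>0$.

A \emph{clairvoyant strategy} $\pi=(R,L)$ is a pair of non-decreasing c\`adl\`ag processes, possibly defined on an extension of the probability space, with $R(0-)=L(0-)=0$ and $\E_x[\int_{[0,\infty)}e^{-qt}(\diff R+\diff L)]<\infty$. The sales $L$ may increase only at $T_1,T_2,\dots$; the case $r=\infty$ means that this restriction is absent. The controlled process is $Y=X+R-L$, and the NPV of costs is
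\[
v^\pi(x)\coloneqq\E_x\Big[\int_0^\infty e^{-qt}f(Y(t))\,\diff t+\int_{[0,\infty)}e^{-qt}\big(C_U\,\diff R(t)+C_D\,\diff L(t)\big)\Big].
\]
We call $\pi$ \emph{adapted} if it is adapted to the filtration of $(X,N^r)$ and, for $r<\infty$, the sale at $T_i$ is the value at $T_i$ of an adapted c\`agl\`ad process. Those of finite cost are the admissible strategies of \cite{YZ}.

\begin{assumption}\label{asm:f}
The spread $c\coloneqq C_U+C_D$ is positive. The function $f:\R\to\R$ is convex, and $\tilde f(y)\coloneqq f(y)+qC_Uy$ tends to $\infty$ as $|y|\to\infty$.
\end{assumption}

This assumption is in force throughout. We translate the state space so that $\tilde f$ is minimal at $0$, the \emph{ideal level}, and put $g\coloneqq\tilde f-\tilde f(0)\ge0$. Let $\zeta$ be an independent exponential time with rate $q$. Integration by parts and $R=Y-X+L$ give
\begin{equation}\label{eq:decomp}
v^\pi(x)=\frac{\tilde f(0)}q-C_U\Big(x+\frac{\psi'(0+)}q\Big)+\frac{J^\pi(x)}q,
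\end{equation}
where
\begin{equation}\label{eq:J}
J^\pi(x)\coloneqq q\,\E_x\Big[\int_0^\zeta g(Y(t))\,\diff t+cL(\zeta)\Big]=\E_x[g(Y(\zeta))]+cq\,\E_x[L(\zeta)].
\end{equation}
The first two terms in \eqref{eq:decomp} are the frictionless benchmark: the cost of staying at the ideal level when one can both buy and sell continuously at the price $C_U$. We work with the excess $J^\pi\in[0,\infty]$. If $C_U=0$ and $\min f=0$, then $J^\pi=qv^\pi$.

Let $J(x)$ and $\uJ(x)$ be the infima of $J^\pi(x)$ over adapted and clairvoyant strategies, respectively. Under Assumptions 2.1 and 2.2 of \cite{YZ}, which together with $c>0$ imply our conditions on $f$ and on the mean of $X$, Theorem 4.7 there states that $J$ is attained by a periodic-classical barrier strategy.

We also use a stronger controller. Let $J^\circ$ be the infimum of the middle expression in \eqref{eq:J} when $R$, $L$ and the initial state may all depend on $\zeta$ as well as on $N^r$ and the increments of $X$. Then
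\[
J^\circ\le\uJ(x)\le J(x),\qquad x\in\R.
\]

For $k>0$, let $\uJ_k(x)$ be the clairvoyant value for the amplified process $kX$, started at $kx$, with the same costs. Equivalently, it is the value for $X$ when $(g,c)$ is replaced by $(g_k,kc)$, where $g_k(y)\coloneqq g(ky)$. A subscript $k$ on $J^\circ$, $A$ or $B$ has the same meaning. Clearly $\uJ_k(x)$ is non-decreasing in $k$ and, by thinning, non-increasing in $r$.

The next condition is imposed only in Section \ref{sec:comp}.

\begin{assumption}\label{asm:short}
Shortage is at least as costly as surplus: $g(-y)\ge g(y)$ for all $y\ge0$.
\end{assumption}

For example, it holds for the quadratic cost used in \cite[Section 5]{YZ}, for all values of $C_U$ and $C_D$.

\section{Clairvoyant strategies}\label{sec:clair}

\subsection{Scale functions and fluctuation identities}

Let $\Phi_q$ be the largest root of $\psi(\theta)=q$. The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi_q$. Put
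\[
\overline W(y)\coloneqq\int_0^yW(z)\,\diff z,\qquad U(y)\coloneqq e^{-\Phi_qy}W(y),\qquad \cW_\theta(y)\coloneqq\E[W(y+\ee/\theta)].
\]
For $\theta=\Phi_{q+r}$, the last function is $\theta/r$ times the second scale function $Z^{(q)}(y,\Phi_{q+r})$ of \cite{YZ}.

We use the following known facts. Here $\tau_0^-$ is the first passage time below zero. For (F1)--(F3), see \cite[Chapter 8]{Kyp} and \cite[Section 3]{APP}.
\begin{itemize}
\item[(F1)] $U$ increases to $1/\psi'(\Phi_q)$. It is the $0$-scale function of $X$ under the Esscher transform with parameter $\Phi_q$, under which $X$ has mean $\psi'(\Phi_q)>0$.
\item[(F2)] Let $0\le y<w$. Under $\PP$, the probability that $X$ exceeds $y$ before time $\zeta$ and before going below $y-w$ is $W(w-y)/W(w)$. The supremum of $X$ up to an independent exponential time with rate $p$ has the law of $\ee/\Phi_p$.
\item[(F3)] For $x>0$, $e^{-qt}W(X(t))1_{\{t<\tau_0^-\}}$ is a $\PP_x$-martingale. For $p>0$ and $y>x\ge0$, the $p$-resolvent density of $X$ from $x$ to $y$ is $e^{-\Phi_p(y-x)}/\psi'(\Phi_p)$. For $X$ killed at $\tau_0^-$, it is $e^{-\Phi_py}W^{(p)}(x)$.
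\item[(F4)] Let $L^w$ be the upper regulator when $X$ starts at $0$ and is reflected continuously in $[0,w]$. It is continuous, and $q\E[L^w(\zeta)]=1/W(w)$; see \cite[Theorem 1]{APP} and \cite{BY}.
\item[(F5)] Let $r<\infty$ and $\theta=\Phi_{q+r}$. The periodic-classical barrier strategy $\pi_{0,w}$ reflects the process at $0$, and lowers it to $w$ at each opportunity at which it exceeds $w$. Under this strategy,
\[
q\E[L(\zeta)]=\frac1{\cW_\theta(w)},\qquad \PP(Y(\zeta)>y)=\frac{\cW_\theta(w-y)}{\cW_\theta(w)},\quad y\ge0.
\]
See \cite{NPYY,MMNP}, or Lemmas 3.2 and 3.3 of \cite{YZ} with $x=a=0$.
\end{itemize}

The proof of the next lemma is in Appendix \ref{app:scale}.

\begin{lemma}\label{lem:scale}
Let $d\ge0$, $s>0$, $\theta=\Phi_{q+s}$ and $s_0\coloneqq\psi(2\Phi_q)-q$.
\begin{enumerate}
\item[(1)] $U(y)/y$ is non-increasing on $(0,\infty)$.
\item[(2)] If $w>d$ and $s\ge1/\overline W(w-d)$, then $\cW_\theta(d)\le W(w)$.
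\item[(3)] If $s\ge s_0$, then $\theta\psi'(\theta)\le3s$. Moreover, $s_0\cW_{2\Phi_q}(d)\le4\Phi_qe^{\Phi_qd}$.
\end{enumerate}
\end{lemma}

The running cost enters our estimates only through
\[
\hat g(y)\coloneqq\min_{a\in\R}\{g(a)+g(a+y)\},\qquad y\ge0,
\]
the cheapest way to place two points at distance $y$. Let $\xi_w$ be a $[0,w]$-valued random variable with $\PP(\xi_w>y)=W(w-y)/W(w)$ for $0\le y<w$. Define
\begin{equation}\label{eq:AB}
A\coloneqq\E\big[\hat g(\ee/\Phi_{q+r})\big],\qquad B(w)\coloneqq\E[\hat g(\xi_w)]+\frac c{W(w)},\qquad B\coloneqq\inf_{w>0}B(w),
\end{equation}
with $A\coloneqq0$ if $r=\infty$.

\subsection{A sampling inequality}

In this subsection, $Y$ and $L\ge0$ are any c\`adl\`ag processes on $[0,\zeta)$ such that $L$ and $Y-X+L$ are non-decreasing. They may depend on $(X,\zeta)$ and on further randomness in an arbitrary way. For a closed interval $I$ of length $d\in[0,\infty)$, set
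\[
\lambda\coloneqq q\,\E[L(\zeta-)],\qquad \nu(I)\coloneqq q\,\E\Big[\int_0^\zeta\dist(Y(t),I)\,\diff t\Big].
\]
The following lemma says that a controller who sells little cannot stay close to $I$.

\begin{lemma}\label{lem:sample}
For $s>0$ and $\theta=\Phi_{q+s}$,
\[
s\,\nu(I)+\lambda\ \ge\ \frac{s}{\theta\psi'(\theta)\,\cW_\theta(d)}.
\]
\end{lemma}

\begin{proof}
By translation, take $I=[0,d]$ and $X(0)=0$. Let $S_1<S_2<\cdots$ be the points of a Poisson process with rate $s$, independent of everything above, and let $m$ be the number of them before $\zeta$. Put $\Delta_i=X(S_i)-X(S_{i-1})$. Define a walk in $[0,d]$ and its overflows by
\[
Q_1=0,\qquad Q_i=d\wedge(Q_{i-1}+\Delta_i)^+,\qquad O_i=(Q_{i-1}+\Delta_i-d)^+,\qquad i\ge2.
\]

(i) We first bound the total overflow by the costs of $Y$. This is a form of the minimality of truncated variation; cf.\ \cite{LM}. Let $y_i=Y(S_i)$, and let $\bar y_i$ be its projection onto $[0,d]$. For $2\le i\le m$,
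\[
\bar y_i\ge\bar y_{i-1}+\Delta_i-\varepsilon_i,\qquad \varepsilon_i\coloneqq L(S_i)-L(S_{i-1})+y_{i-1}^-+(y_i-d)^+.
\]
Considering separately whether $Q_{i-1}+\Delta_i$ lies below, in, or above $[0,d]$, we obtain
\[
O_i+(Q_i-\bar y_i)^+=(Q_{i-1}+\Delta_i-\bar y_i)^+\le(Q_{i-1}-\bar y_{i-1})^++\varepsilon_i.
\]
Summing gives $\sum_{i=2}^mO_i\le L(\zeta-)+\sum_{i=1}^m\dist(y_i,I)$. Since the sampling times are independent of $(Y,\zeta)$,
\begin{equation}\label{eq:overflow}
q\,\E\Big[\sum_{i=2}^mO_i\Big]\le\lambda+s\,\nu(I).
\end{equation}

(ii) Next we reverse time, as in \cite{Sieg}. We have $\PP(m\ge i)=\chi^i$, where $\chi=s/(q+s)$. Given $m\ge i$, the steps $\Delta_2,\dots,\Delta_i$ are i.i.d.\ copies of $X$ at an exponential time with rate $q+s$. By (F3), their density on $(0,\infty)$ is proportional to $e^{-\theta y}$. Hence
\[
\E[O_i\mid m\ge i]=\theta^{-1}\PP(O_i>0\mid m\ge i).
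\]
Let $\Sigma_j=\Delta_i+\dots+\Delta_{i-j+1}$. Suppose that $\Sigma_1,\dots,\Sigma_{j-1}\in(0,d]$ and $\Sigma_j>d$ for some $j<i$. Then $O_i>0$. Indeed, $O_i=0$ would give $Q_{i-1}\le d-\Sigma_1$. Since $Q_l<d$ implies $Q_{l-1}\le Q_l-\Delta_l$, induction would then give $Q_{i-j}\le d-\Sigma_j<0$.

Let $p_j$ be the probability that a walk with these steps, started at $0$, lies in $(0,d]$ at times $1,\dots,j-1$ and above $d$ at time $j$. We have shown that
\begin{equation}\label{eq:dual}
q\,\E\Big[\sum_{i=2}^mO_i\Big]\ge\frac q\theta\sum_{j\ge1}p_j\sum_{i>j}\chi^i=\frac s\theta\sum_{j\ge1}\chi^jp_j.
\end{equation}

(iii) It remains to estimate an exit probability under Poisson observation, of the kind studied in \cite{AIZ}. Let $j^*$ be the first $j$ with $X(S_j)>d$, and put
\[
E_j=\{S_j<\zeta,\ X\ge0\text{ on }[S_1,S_j]\},\qquad E=\bigcup_{j\ge1}\big(E_j\cap\{j^*=j\}\big).
\]
Because $X(S_j)\ne0$ a.s., $\PP(E)\le\sum_j\chi^jp_j$. By (F3), $\mathcal M_j=W(X(S_j))1_{E_j}$ is a martingale, with
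\[
\E[\mathcal M_1]=\frac s{\psi'(\theta)}\int_0^\infty e^{-\theta y}W(y)\,\diff y=\frac1{\psi'(\theta)}.
\]
The two resolvent densities in (F3) show that, given $E$, the overshoot $X(S_{j^*})-d$ has the law of $\ee/\theta$. Also, $\E[\mathcal M_j;\,j^*>j]\le W(d)\chi^j\to0$. Optional stopping therefore gives $\PP(E)\cW_\theta(d)=1/\psi'(\theta)$. Combining this with \eqref{eq:overflow} and \eqref{eq:dual} proves the lemma.
\end{proof}

\begin{corollary}\label{cor:sample}
(1) If $\lambda=0$, then $\nu(I)\ge e^{-\Phi_qd}/(12\Phi_q)$.

(2) If $w>0$ and $\lambda\le1/(15W(w))$, then $\nu(I)\ge\E[(\xi_w-d)^+]/15$.
\end{corollary}

\begin{proof}
For (1), take $s=s_0$ in Lemma \ref{lem:sample} and use Lemma \ref{lem:scale}(3).

For (2), we may assume $d<w$. Take $s=s_0\vee(1/\overline W(w-d))$. By Lemma \ref{lem:scale}(2), $\lambda\le1/(15\cW_\theta(d))$. Lemmas \ref{lem:sample} and \ref{lem:scale}(3) then give
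\[
\nu(I)\ge\Big(\frac13-\frac1{15}\Big)\frac1{s\cW_\theta(d)}=\frac4{15\,s\cW_\theta(d)}.
\]
Since $U$ is increasing,
\[
\E[(\xi_w-d)^+]=\frac{\overline W(w-d)}{W(w)}\le\frac{e^{-\Phi_qd}}{\Phi_q}.
\]
If $s=1/\overline W(w-d)$, the claim follows from the equality here and $\cW_\theta(d)\le W(w)$. If $s=s_0$, it follows from the inequality and Lemma \ref{lem:scale}(3).
\end{proof}

\subsection{A candidate strategy}\label{sec:cand}

We now construct a strategy for the problem $J^\circ$. Fix $w>0$ and work under $\PP$ on $[0,\zeta)$. Let $L^w$ be as in (F4). If $r=\infty$, take $L=L^w$. Otherwise, sell the amount
\[
L^w(T_{i+1}\wedge\zeta)-L^w(T_{i-1})
\]
at each opportunity $T_i<\zeta$. Thus each sale of $L^w$ is made at both neighbouring opportunities, where these exist, and $L(\zeta)\le2L^w(\zeta)$.

Put $V=X-L$. The rises of $V$ that end and begin at time $t$ are
\[
D(t)\coloneqq V(t)-\inf_{0\le u\le t}V(u),\qquad \check D(t)\coloneqq\sup_{t\le u<\zeta}V(u)-V(t).
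\]

\begin{lemma}\label{lem:rise}
We have $q\E[\int_0^\zeta\hat g(D(t)\vee\check D(t))\,\diff t]\le2A+2\E[\hat g(\xi_w)]$.
\end{lemma}

\begin{proof}
Define $D_1,\check D_1$ in the same way from $X$, but with $u$ restricted to the interval $[T_i,T_{i+1}\wedge\zeta)$ containing $t$. They are zero if $r=\infty$. Define $D_2,\check D_2$ from $X-L^w$, without this restriction. If $(u,t]$ contains an opportunity, then $L(t)-L(u)\ge L^w(t)-L^w(u)$. Hence
\[
D\le D_1\vee D_2,\qquad \check D\le\check D_1\vee\check D_2.
\]

Condition on $t<\zeta$. By (F2), $\check D_1(t)$ has the law of $\ee/\Phi_{q+r}$. The process $X-L^w$ never rises by more than $w$. Therefore $\check D_2(t)>y$ requires that $y<w$ and that $X(t+\cdot)-X(t)$ exceeds $y$ before the horizon and before going below $y-w$. By (F2), $\check D_2(t)$ is stochastically smaller than $\xi_w$.

Reversing time at $\zeta$ gives the same statements for $D_1(\zeta)$ and $D_2(\zeta)$. Moreover, $q\E[\int_0^\zeta\hat g(D_j(t))\,\diff t]=\E[\hat g(D_j(\zeta))]$ for $j=1,2$. Adding the four contributions proves the lemma.
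\end{proof}

It remains to choose the purchases. There is a continuous nested family of intervals $[\alpha(h),\beta(h)]\ni0$, of length $h\ge0$, with $g(\alpha(h))=g(\beta(h))$. To obtain it, take the sublevel sets of $g$, and shrink $\{g=0\}$ linearly to the origin. Every interval of length $h$ has an endpoint outside $(\alpha(h),\beta(h))$, so $g\le\hat g(h)$ on $[\alpha(h),\beta(h)]$. Set
\begin{equation}\label{eq:Y}
Y\coloneqq D+\alpha(D+\check D)=\beta(D+\check D)-\check D.
\end{equation}
For even $g$, this is the residual of the classical best uniform monotone approximation \cite{Ubh}.

\begin{lemma}\label{lem:buy}
The process $Y-V$ is non-decreasing. Moreover, $|Y|\le D\vee\check D$ and $g(Y)\le\hat g(D\vee\check D)$.
\end{lemma}

\begin{proof}
The processes $a=V-D$ and $b=V+\check D$ are non-increasing, and
\[
Y-V=-a+\alpha(b-a)=-b+\beta(b-a).
\]
The first expression is non-increasing in $b$ and the second is non-increasing in $a$, so $Y-V$ is non-decreasing in time. The monotonicity of $\alpha$ and $\beta$ in \eqref{eq:Y} gives $\alpha(\check D)\le Y\le\beta(D)$, which implies both bounds.
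\end{proof}

\subsection{The clairvoyant value}

\begin{theorem}\label{thm:estimate}
Under Assumption \ref{asm:f}, for all $q>0$ and $r\in(0,\infty]$,
\[
\max\Big(\frac A{12},\frac B{15}\Big)\le J^\circ\le2(A+B).
\]
In particular, $\uJ(x)\ge(A+B)/27$ for every $x\in\R$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:rise} and \ref{lem:buy} and (F4), the strategy of Section \ref{sec:cand} costs at most $2(A+B(w))$. This proves the upper bound.

For $\sigma>0$, let $I_\sigma$ be the closure of $\{0\}\cup\{y:|g'(y)|\le\sigma\}$. It is an interval, of length $d_\sigma\in[0,\infty]$. We claim that
\begin{equation}\label{eq:layer}
g(y)=\int_0^\infty\dist(y,I_\sigma)\,\diff\sigma,\qquad \hat g(y)=\int_0^\infty(y-d_\sigma)^+\,\diff\sigma.
\end{equation}
The first identity is Fubini's theorem. For the second, note that $\dist(a,I_\sigma)+\dist(a+y,I_\sigma)\ge(y-d_\sigma)^+$, with equality if $[a,a+y]$ contains $I_\sigma$ or is contained in it. Since the $I_\sigma$ are nested, one choice of $a$ gives equality for all $\sigma$.

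Consider any strategy for $J^\circ$. By \eqref{eq:layer}, its cost is at least
\[
c\lambda+\int_{\{\sigma:\,d_\sigma<\infty\}}\nu(I_\sigma)\,\diff\sigma.
\]

(i) If $15\lambda=1/W(w)$ for some $w>0$, then Corollary \ref{cor:sample}(2) and \eqref{eq:layer} show that this is at least $B(w)/15$. If $\lambda=0$, they give the bound $(B-c/W(w))/15$ for every $w$, and we let $w\to\infty$. In the remaining case $15\lambda\ge1/W(0)$, and $c\lambda\ge B(0+)/15$. Hence $J^\circ\ge B/15$.

(ii) Let $r<\infty$ and $i\ge0$. Given $T_i<\zeta$, the interval $[T_i,T_{i+1}\wedge\zeta)$ has an exponential length with rate $q+r$, independent of the increments of $X$ after $T_i$. No sale is made in its interior. Corollary \ref{cor:sample}(1), with $q+r$ in place of $q$, gives
\[
\E\Big[\int_{T_i}^{T_{i+1}\wedge\zeta}\dist(Y(t),I_\sigma)\,\diff t\ \Big|\ T_i<\zeta\Big]\ge\frac1{q+r}\,\frac{e^{-\Phi_{q+r}d_\sigma}}{12\Phi_{q+r}}.
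\]
Since $\sum_{i\ge0}\PP(T_i<\zeta)=(q+r)/q$, we obtain $\nu(I_\sigma)\ge\E[(\ee/\Phi_{q+r}-d_\sigma)^+]/12$. Integrating over $\sigma$ gives $J^\circ\ge A/12$.
\end{proof}

For small $q$, the upper bound does not need knowledge of $\zeta$ or a free initial state. Let $A^{(0)}$ and $B^{(0)}$ be given by \eqref{eq:AB} with $q=0$. The following is proved in Appendix \ref{app:small}.

\begin{proposition}\label{prop:small}
Fix $X$, $r\in(0,\infty]$, $c$ and $g$, with $g$ of polynomial growth. For every $x\in\R$,
\[
\limsup_{q\downarrow0}\uJ(x)\le2(A^{(0)}+B^{(0)}).
\]
\end{proposition}

\section{Comparison with double-barrier strategies}\label{sec:comp}

In this section, Assumption \ref{asm:short} holds. Together with convexity, it gives
\begin{equation}\label{eq:hatg}
\widehat{g_k}(y)\ge\min_a\{g(k|a|)+g(k|a+y|)\}\ge2g(ky/2),\qquad y\ge0.
\end{equation}
We first split the tail in (F5) into the two tails that appear in $A$ and $B$. This is the step that produces $k^*$.

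\begin{lemma}\label{lem:tail}
Let $r<\infty$, $\theta=\Phi_{q+r}$ and $\kappa=k^*/2=2-\Phi_q/\theta$. For $w>0$ and $y\ge0$,
\[
\frac{\cW_\theta(w-\kappa y)}{\cW_\theta(w)}\le e^{1-\theta y}+2\,\frac{W(w-y)}{W(w)}.
\]
\end{lemma}

\begin{proof}
Put $\delta=\theta-\Phi_q$ and $z=w-y$. For every real $u$,
\[
\cW_\theta(u)=\theta e^{\theta u}\int_u^\infty e^{-\theta t}W(t)\,\diff t\le e^{\theta u}\cW_\theta(0).
\]
Since $U$ is increasing, $\cW_\theta(w)\ge e^{\Phi_qw}\cW_\theta(0)$. As $\theta\kappa=\theta+\delta$, the ratio to be bounded is at most $e^{\delta z-\theta y}$. This suffices if $\delta z\le1$.

Suppose that $\delta z>1$. We have $\cW_\theta(u)=(\theta/\delta)e^{\Phi_qu}\E[U(u+\ee/\delta)]$. Using $\kappa\ge1$ and Lemma \ref{lem:scale}(1),
\[
\frac{\cW_\theta(w-\kappa y)}{\cW_\theta(w)}\le\frac{\cW_\theta(z)}{\cW_\theta(w)}\le e^{-\Phi_qy}\,\frac{U(z)}{U(w)}\Big(1+\frac1{\delta z}\Big)\le2\,\frac{W(z)}{W(w)}.\qedhere
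\]
\end{proof}

An initial surplus is handled by a separate stream of sales. The proof of the next lemma is in Appendix \ref{app:surplus}.

\begin{lemma}\label{lem:surplus}
Let $x>0$. Suppose that $k\ge3$, or that $r=\infty$ and $k\ge2$. There is an adapted strategy $(0,L')$ such that
\[
\E_x\big[g\big((X(\zeta)-L'(\zeta))^+\big)\big]+cq\,\E_x[L'(\zeta)]\le5\,\uJ_k(x).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{asm:f} and \ref{asm:short} hold. Let $q>0$, $r\in(0,\infty]$ and $k\ge k^*$, with $k^*$ as in \eqref{eq:kstar}.
\begin{enumerate}
\item[(1)] For $x\le0$, we have $J(x)\le32\,\uJ_k(x)$.
\item[(2)] If $k\ge3$ or $r=\infty$, then $J(x)\le37\,\uJ_k(x)$ for all $x\in\R$.
\end{enumerate}
In particular, $J(x)\le37\,\uJ_4(x)$ for all $x$, $q$ and $r$.
\end{theorem}

\begin{proof}
(1) Buy up to $0$ at time zero, which costs nothing in \eqref{eq:J}, and then use $\pi_{0,w}$. If $r<\infty$, then (F5), Lemma \ref{lem:tail} and $\cW_\theta\ge W$ give
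\begin{align*}
J^{\pi_{0,w}}(0)&=\int_0^\infty\kappa g'(\kappa y)\,\frac{\cW_\theta(w-\kappa y)}{\cW_\theta(w)}\,\diff y+\frac c{\cW_\theta(w)}\\
&\le e\,\E[g(\kappa\ee/\theta)]+2\,\E[g(\kappa\xi_w)]+\frac c{W(w)}\ \le\ \frac e2A_k+B_k(w).
\end{align*}
The last step uses \eqref{eq:hatg}. If $r=\infty$, let $\pi_{0,w}$ be continuous reflection in $[0,w]$. The controlled process is then $D_2$ from the proof of Lemma \ref{lem:rise}, so $J^{\pi_{0,w}}(0)\le\E[g(\xi_w)]+c/W(w)\le B_k(w)$. In both cases, Theorem \ref{thm:estimate} yields
\begin{equation}\label{eq:32}
\inf_{w>0}J^{\pi_{0,w}}(0)\le(6e+15)J_k^\circ\le32J_k^\circ.
\end{equation}
Since $J^\circ_k\le\uJ_k(x)$, this proves (1).

(2) Let $x>0$. Apply $\pi_{0,w}$ to $X-x$, obtaining $Y^1=X-x+R^1-L^1\ge0$. With $L'$ from Lemma \ref{lem:surplus}, put
\[
L=L^1+L',\qquad R=(R^1-x+L')\vee L^1.
\]
This is an adapted strategy, and its controlled process is $Y=Y^1\vee(X-L')$. Hence $g(Y)\le g(Y^1)+g((X-L')^+)$. The claim follows from \eqref{eq:32} and Lemma \ref{lem:surplus}.
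\end{proof}

For $x>0$ and $r<\infty$, we have not proved the inequality in the range $k^*\le k<3$, which is non-empty when $\Phi_{q+r}<2\Phi_q$.

For costs with a doubling property, such as the quadratic cost, the amplification can be removed.

\begin{corollary}
Suppose in addition that $g(2y)\le2^pg(y)$ for all $y$ and some $p\ge1$. Then $J(x)\le37\cdot4^p\,\uJ(x)$ for all $x$, $q$ and $r$.
\end{corollary}

\begin{proof}
We have $g_4\le4^pg$ and $4c\le4^pc$, so $\uJ_4\le4^p\uJ$.
\end{proof}

\section{Brownian example}\label{sec:ex}

We now show that $k^*$ cannot be lowered. Let $X$ be a Brownian motion with drift $-1$ and variance $2$ per unit time. Then $\psi(\theta)=\theta^2-\theta$, $\Phi_0=1$ and $W^{(0)}(y)=e^y-1$. For fixed $u>0$,
\begin{equation}\label{eq:gauss}
\PP(X(t)\ge ut)=\exp\big(-t(u+1)^2/4+o(t)\big),\qquad t\to\infty.
\end{equation}
We take $C_U=0$, $C_D=c$ and $f=g$, so that $J^\pi=qv^\pi$. The first step says that an adapted controller who sells little must sometimes hold a large stock.

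\begin{lemma}\label{lem:reach}
Suppose that $g(y)\ge|y|$ for all $y$, and let $K>0$ and $0<\ell\le1/q$. If $\pi$ is adapted and $J^\pi(x)\le K$, then
\[
\PP_x\big(Y(\zeta+\ell)\ge\ell-2K-1\big)\ge P_\ell\coloneqq\tfrac12\PP(X(\ell)\ge\ell)-2\ell K/c.
\]
\end{lemma}

\begin{proof}
By Markov's inequality, $\PP_x(Y(\zeta)\ge-2K)\ge1/2$. Since $\pi$ is adapted, this event is independent of $X(\zeta+\ell)-X(\zeta)$. Moreover,
\[
\PP_x\big(L(\zeta+\ell)-L(\zeta)>1\big)\le(e^{q\ell}-1)\E_x[L(\zeta)]\le2\ell K/c.
\]
The claim follows because $R$ is non-decreasing.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $X$ be as above, $x\in\R$ and $C<\infty$.
\begin{enumerate}
\item[(1)] Let $\rho\in(0,1)$ and $0<k<4-2\rho$. There are $q,r\in(0,\infty)$ with $\Phi_q/\Phi_{q+r}=\rho$, a spread $c>0$, and an even, convex, piecewise linear $g$ such that $J(x)>C\,\uJ_k(x)$.
\item[(2)] For $r=\infty$ and $0<k<2$, there are $q$, $c$ and such a $g$ with $J(x)>C\,\uJ_k(x)$.
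\end{enumerate}
\end{theorem}

\begin{proof}
(1) By monotonicity in $k$, assume $k\ge2$. Put $\theta=1/\rho$ and $r_0=\psi(\theta)$. For $q>0$, let
\[
r=\psi(\theta\Phi_q)-q=(\theta^2-1)\Phi_q^2-(\theta-1)\Phi_q.
\]
Then $\Phi_q/\Phi_{q+r}=\rho$, and $r\downarrow r_0$ as $q\downarrow0$. For a large $w$, to be chosen below, set
\[
n=\frac{kw}2,\qquad M=e^{\theta w},\qquad c=e^w-1,\qquad g(y)=|y|+M(|y|-n)^+.
\]

(i) \emph{The clairvoyant cost.} We have $\widehat{g_k}(y)=2g(ky/2)=ky+kM(y-w)^+$. At the rate $r_0$, therefore, $A_k^{(0)}=2k/\theta\le2k$. For $q=0$ we have $\E[\xi_w]\le1$ and $c=W^{(0)}(w)$, so $B_k^{(0)}\le2k$. Proposition \ref{prop:small} and monotonicity in $r$ give
\begin{equation}\label{eq:cheap}
\limsup_{q\downarrow0}\uJ_k(x)\le8k\qquad\text{for every }w.
\end{equation}

(ii) \emph{The adapted cost.} Fix $K>0$. Choose $\eta\in(0,1)$ so small that
\[
\gamma\coloneqq\tfrac\theta2(4-2\rho-k)-\eta(\theta-1)>0,
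\]
and put
\[
\ell=(1-\eta)w,\qquad h=n-\ell+2K+2,\qquad t=\frac h{2\theta-1}.
\]
Suppose that $q\ell\le1$ and that an adapted $\pi$ has $J^\pi(x)\le K$. The event in Lemma \ref{lem:reach} is independent of the increments of $(X,N^r)$ after $\zeta+\ell$. If it occurs, and during the next $t$ units of time no opportunity arrives and $X$ rises by at least $h$, then $Y(\zeta+\ell+t)\ge n+1$. Hence
\begin{equation}\label{eq:contra}
K\ge M\,\PP_x(Y(\zeta)\ge n+1)\ge M\,e^{-q(\ell+t)}\,P_\ell\,e^{-rt}\,\PP(X(t)\ge h).
\end{equation}

As $w\to\infty$, \eqref{eq:gauss} with $u=1$ gives $P_\ell=e^{-\ell+o(w)}$, because $c=e^w-1$ and $\ell=(1-\eta)w$. With $u=2\theta-1$, it gives $e^{-r_0t}\PP(X(t)\ge h)=e^{-\theta h+o(w)}$. Thus the limit as $q\downarrow0$ of the right-hand side of \eqref{eq:contra} is
\[
\exp\big(\theta w-\ell-\theta(n-\ell)+o(w)\big)=e^{\gamma w+o(w)}.
\]
Choose $w$ so that this exceeds $K$. Then \eqref{eq:contra} fails for all small $q$, so $J(x)\ge K$ for these $q$. Since $K$ is arbitrary, comparison with \eqref{eq:cheap} proves (1).

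(2) Use the same $n$, $c$ and $g$, now with $M=e^w$. Then $A_k^{(0)}=0$, and \eqref{eq:cheap} still holds. Choose $\eta>0$ with $1-\eta>k/2$, and let $\ell=(1-\eta)w$. For large $w$ we have $\ell-2K-1\ge n+1$. If $J^\pi(x)\le K$, Lemma \ref{lem:reach} therefore gives $K\ge Me^{-q\ell}P_\ell$. Since $MP_\ell=e^{\eta w+o(w)}$, we conclude as before.
\end{proof}

For small $q$, the examples in (1) satisfy all the assumptions of \cite{YZ}. The case $k=1$ thus shows that foresight can lower the NPV of the optimal periodic-classical barrier strategy by an arbitrarily large factor.

\appendix

\section{Necessity of a condition on shortage costs}

If Assumption \ref{asm:short} is dropped, no amplification is sufficient.

\begin{proposition}
Let $X$ be as in Section \ref{sec:ex}, and fix $r\in(0,\infty]$, $x\in\R$, $k>0$ and $C<\infty$. There are $q,c>0$ and $M>1$ such that $J(x)>C\,\uJ_k(x)$ for $g(y)=My^++y^-$.
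\end{proposition}

\begin{proof}
Take $M=e^w$ and $c=e^w-1$. Then $\widehat{g_k}(y)=ky$, so $A_k^{(0)}\le k$ and $B_k^{(0)}\le2k$. By Proposition \ref{prop:small}, $\limsup_{q\downarrow0}\uJ_k(x)\le6k$. If an adapted strategy costs at most $K$, then Lemma \ref{lem:reach} with $\ell=2K+2$ gives $K\ge Me^{-q\ell}P_\ell$. This is false for large $w$ and small $q$.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:scale}}\label{app:scale}

(1) Under the Esscher transform in (F1), $X$ is a submartingale. Start it at $y\in(0,b)$ and stop it on leaving $[0,b]$. It leaves at $b$ with probability $U(y)/U(b)$, and otherwise at a non-positive value. Optional stopping gives $y\le bU(y)/U(b)$.

(2) By (F2), $W(y)/W(y+d)$ is non-decreasing in $y>0$, for every $d\ge0$. Hence $W$ is log-concave on $(0,\infty)$. Define the continuous increasing function $F$ on $[0,\infty)$ by $F(\overline W(y))=W(d+y)$. Its right derivative at $\overline W(y)$ is
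\[
\frac{W'(d+y)}{W(d+y)}\cdot\frac{W(d+y)}{W(y)}.
\]
Both factors are non-negative and non-increasing, so $F$ is concave. Also, $\E[\overline W(\ee/\theta)]=\int_0^\infty e^{-\theta y}W(y)\,\diff y=1/s$. By Jensen's inequality,
\[
\cW_\theta(d)=\E[F(\overline W(\ee/\theta))]\le F(1/s)\le F(\overline W(w-d))=W(w).
\]

(3) Write $\psi(\theta)-q=(\theta-\Phi_q)\phi(\theta)$, where $\phi(\theta)=\int_0^1\psi'(\Phi_q+u(\theta-\Phi_q))\,\diff u$. As $X$ has no positive jumps, $\psi'$ is increasing and concave, and hence so is $\phi$. Since $\phi(0)=q/\Phi_q>0$, we have $\theta\phi'(\theta)\le\phi(\theta)$ and $\phi(2\Phi_q)\le2\phi(\Phi_q)=2\psi'(\Phi_q)$.

If $s\ge s_0$, then $\theta\ge2\Phi_q$, and
\[
\frac{\theta\psi'(\theta)}s=\frac\theta{\theta-\Phi_q}+\frac{\theta\phi'(\theta)}{\phi(\theta)}\le3.
\]
Finally, $s_0=\Phi_q\phi(2\Phi_q)\le2\Phi_q\psi'(\Phi_q)$, while (F1) gives $\cW_{2\Phi_q}(d)\le2e^{\Phi_qd}/\psi'(\Phi_q)$. \qed

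\subsection{Proof of Proposition \ref{prop:small}}\label{app:small}

Fix $w>0$ and let $q<r$. Apply the construction of Section \ref{sec:cand} to $X-x$, with the horizon replaced by $\infty$. The resulting processes $Y$ and $L$ do not depend on $\zeta$. The proof of Lemma \ref{lem:rise} applies, with $q=0$ for the rises that begin at $t$. The probabilities in (F2) are non-increasing in $q$, so the bounds with $q=0$ also hold for the rises that end at $t$. By Lemma \ref{lem:buy},
\[
\E_x[g(Y(\zeta))]\le2A^{(0)}+2\big(B^{(0)}(w)-c/W^{(0)}(w)\big).
\]

Let $r<\infty$. Each increment $\diff L^w(t)$ is sold once after $t$ and at most once before $t$. The time by which the earlier sale precedes $t$ is independent of $X$, and has a density bounded by that of $\ee/r$. Hence
\[
q\,\E_x[L(\zeta)]\le\Big(1+\frac r{r-q}\Big)\frac1{W^{(q)}(w)}\longrightarrow\frac2{W^{(0)}(w)}\qquad\text{as }q\downarrow0.
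\]
For $r=\infty$, the left-hand side is simply $1/W^{(q)}(w)$.

It remains to correct the initial state. If $x\le Y(0)$, buy the difference at time zero. Otherwise, hold the excess $x-Y(0)$ in addition to $Y$ and sell it at $T_1$, or at time zero if $r=\infty$. In the latter case $|Y(0)|\le w$. For $r<\infty$, we have $|Y|\le w\vee\Xi$ on $[0,T_1)$, where $\Xi$ is the largest rise of $X$ on $[0,T_1]$. By \cite[(3.9)]{APP}, $\PP(\Xi>y)=1/(1+r\int_0^yW^{(r)}(z)\,\diff z)$, so $\Xi$ has moments of all orders. Since $g$ has polynomial growth, the correction adds $O(q)$ to \eqref{eq:J}.

The purchases $R=Y-X+L$ satisfy the integrability condition, because $Y(\zeta)$, $X(\zeta)$ and $L(\zeta)$ are integrable. Let $q\downarrow0$ and then minimize over $w$. \qed

\subsection{Proof of Lemma \ref{lem:surplus}}\label{app:surplus}

We apply the break-even rule for rent-or-buy problems \cite{KMRS} to each unit of stock separately, as is done for server provisioning in \cite{LCA}. For $z\ge0$, let
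\[
H_z(t)=\int_0^tg_k'(X(u)-z)1_{\{X(u)>z\}}\,\diff u.
\]
This is non-increasing in $z$, and continuous and non-decreasing in $t$. Let $\Lambda(t)$ be the Lebesgue measure of $\{z\ge0:H_z(t)\ge kc\}$. The process $\Lambda$ is non-decreasing, right-continuous, adapted to $X$, and bounded by the running supremum of $X$. Put $H=\int_0^\infty(H_z(\zeta)\wedge kc)\,\diff z$. By Fubini's theorem,
\[
\int_0^\zeta g_k\big((X(t)-\Lambda(t))^+\big)\,\diff t=H,\qquad kc\,\Lambda(\zeta)\le H.
\]
Any clairvoyant strategy satisfies $Y\ge X-L(\zeta)$ on $[0,\zeta]$, so
\[
\int_0^\zeta g_k(Y(t))\,\diff t+kcL(\zeta)\ge\int_{L(\zeta)}^\infty H_z(\zeta)\,\diff z+kcL(\zeta)\ge H.
\]
Writing $V'=(X-\Lambda)^+$, we conclude that
\begin{equation}\label{eq:rent}
\E_x[g_k(V'(\zeta))]+kcq\,\E_x[\Lambda(\zeta)]\le2\,\uJ_k(x).
\end{equation}
If $r=\infty$, the choice $L'=\Lambda$ proves the lemma.

Let $r<\infty$ and $k\ge3$. Put $L'=0$ on $[0,T_1)$ and $L'=\Lambda(T_i)$ on $[T_i,T_{i+1})$ for $i\ge1$. Almost surely $\Lambda$ does not jump at an opportunity, so $(0,L')$ is adapted. Also $L'\le\Lambda$.

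Before $T_1$, every clairvoyant strategy has $Y\ge X$. Since $g\le g_k/3$,
\[
\E_x[g(X(\zeta)^+);\,\zeta<T_1]\le\uJ_k(x)/3.
\]
For $t\in[T_i,T_{i+1})$ with $i\ge1$, we have $(X(t)-L'(t))^+\le V'(T_i)+D_1(t)$, where $D_1$ is as in the proof of Lemma \ref{lem:rise}. Convexity and \eqref{eq:hatg} give
\[
g\big(V'(T_i)+D_1(t)\big)\le\tfrac13g\big(3V'(T_i)\big)+\tfrac23g\big(\tfrac32D_1(t)\big)\le\tfrac13g_k(V'(T_i))+\tfrac13\widehat{g_k}(D_1(t)).
\]
Because $V'$ is independent of $N^r$,
\[
\sum_{i\ge1}\E_x\big[g_k(V'(T_i));\,T_i\le\zeta<T_{i+1}\big]=\frac r{q+r}\,\E_x[g_k(V'(\zeta))].
\]
Finally, $\E_x[\widehat{g_k}(D_1(\zeta))]=A_k\le12\,\uJ_k(x)$ by Theorem \ref{thm:estimate}. Using \eqref{eq:rent} and $c\le kc/3$, the total cost is at most $(\frac13+\frac23+4)\uJ_k(x)=5\,\uJ_k(x)$. \qed

\end{document}
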